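\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\indd}[1]{I_{\{#1\}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Cq}{\mathrm{C}_q}
\newcommand{\Cb}{\mathrm{C}_{\mathrm{bis}}}
\DeclareMathOperator{\sgn}{sign}

\title{Proper concordance indices for non-linear survival models:\\ a discrete-time classification and a new stable index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concordance index is proper if no survival model scores higher than the true one. Antolini's time-dependent concordance and its censoring-weighted version are not proper, and the known remedy is to rank individuals by their hazards. We study all indices that compare two predictions through a pre-specified risk score, which may depend on both event times. We require that some two predictions are ranked in the same strict order at every pair of times, but we assume no continuity. In discrete time we determine every proper index of this kind. The classification leads to a new measure, the bisection C-index. It is proper in discrete and continuous time, equals Uno's C-index for proportional hazards models and needs no hazard estimates. With $m$ periods, the worst-case ratio of its regret to the uniform error of the predicted curves is of order $\log m$, over populations in which at least half of all pairs have different event times. No proper index in our class achieves a smaller order, and the ratio is at least of order $m$ if only the earlier event time is used. We give a strongly consistent estimator under independent censoring with bounded, consistently estimated weights.
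\end{abstract}

\section{Introduction}\label{sec1}

Under the proportional hazards (PH) model \cite{cox}, one number describes the risk of an individual throughout the follow-up. Random survival forests \cite{ishwaran} and neural networks \cite{gensheimer} instead predict whole survival curves, and these curves may cross. Such models are compared and tuned on test data, so the performance measure decides which of them is eventually used.

Discrimination is most often reported as a concordance index, the probability that a model correctly identifies which of two individuals fails first. Harrell et al.\ \cite{harrell} introduced it for a single risk score, and Uno et al.\ \cite{uno} removed its dependence on censoring by inverse probability of censoring weighting (IPCW). Antolini et al.\ \cite{antolini} allowed for crossing curves by comparing the two predicted survival probabilities at the earlier event time. Faruk, Palczewski and Aivaliotis \cite{faruk} combined these ideas in time-dependent Uno's C-index, proved its almost sure convergence and applied it to hyper-parameter tuning.

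A measure used for tuning should also be \emph{proper}: its population value should be maximised by the true conditional survival curves. Concordance indices often fail this requirement. The C-index of a $t$-year risk is not proper \cite{blanche}, and neither is Antolini's concordance \cite{rindt,gandy}. The failure occurs without any censoring, so IPCW does not remove it. Sonabend et al.\ \cite{sonabend} show how the freedom to choose a risk score can be exploited, and Nowak-Vila et al.\ \cite{nowak} study restricted families of populations in which one score is optimal. Proper alternatives include the time-dependent AUC \cite{blanche} and scoring rules for censored data \cite{rindt,jonkers}, but their values are not comparable with the C-index of a PH model.

The closest earlier result is due to Gandy and Matcham \cite{gandy}. They prove that, among risk scores evaluated at the earlier event time, concordance is maximised exactly by those that order individuals as the true hazard does. Ranking by the predicted hazard therefore gives a proper index. Hazards are, however, sensitive to very small changes in a survival curve, and step-function predictions in continuous time have to be smoothed first. This raises two questions. Which concordance indices are proper? Does one of them give a nearly maximal value to every model whose curves are nearly correct?

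We answer both questions in discrete time. Our starting point is that the weights of \cite{uno,faruk} recover the uncensored population, so the comparison of two individuals may depend on \emph{both} of their event times. We allow arbitrary risk scores, fixed in advance, provided that some two predictions are ranked in the same strict order at every pair of times. Theorem~\ref{theo:class} shows that such an index is proper exactly when the pairs of times are partitioned into explicit sets, which we call tiles, and each tile is ranked by an explicit ratio of probabilities. In continuous time, with distributions allowed to have atoms, the tile structure is still necessary. The full equivalence holds there for indices that use countably many rankings.

Repeated halving of the follow-up gives one such partition and a new measure, the bisection C-index. With $m$ periods, a uniform error $\delta$ in the predicted curves costs at most a multiple of $\delta\log m$ in this index, as long as the probability that two event times differ is bounded away from zero. The classification shows that this order is the best possible in the worst case. It also shows that every proper index using only the earlier event time can lose a multiple of $\delta m$ (Theorem~\ref{theo:sens}). Finally, we construct an IPCW estimator and prove its convergence under the censoring assumptions of \cite{faruk} (Theorem~\ref{theo:conv}).

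Several ingredients are borrowed. The optimality of ranking by a conditional probability in a two-class problem is standard \cite{clemencon}, as is splitting a multi-class outcome along a binary tree \cite{frank}. In utility theory, a transitive preference given by a skew-symmetric bilinear form is known to be a ratio of expectations \cite{chew,fishburn}; one step of our proof adapts this fact. We also use the rank argument of Graham and Pollak \cite{graham} and the counting argument of Hansel \cite{hansel} and Katona and Szemer\'edi \cite{katona}. The main work is to show that properness alone forces one partition that is valid for all predictions.

Section~\ref{sec2} introduces the framework and states the results. Section~\ref{sec3} gives two exact examples, and Section~\ref{sec4} discusses the findings and their limits. All proofs are in Appendix~\ref{app}.

\section{Discrimination measures}\label{sec2}

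The time set $\cT$ is either $\{1,\dots,\Tmax\}$ (discrete time) or $(0,\Tmax]$ (continuous time). Individual $i$ has covariates $Z_i$, an event time $T_i\in\cT$ truncated at $\Tmax$, and a censoring time $D_i$. We observe $Z_i$, $X_i=\min(T_i,D_i)$ and $\indd{T_i<D_i}$. As in \cite{faruk}, we assume:
\begin{enumerate}
\item[(R1):] the triples $(Z_i,T_i,D_i)$ are independent and identically distributed,
\item[(R2):] $D_i$ is independent of $(Z_i,T_i)$ and has tail function $G(t)=\prob[D_i>t]$.
\end{enumerate}
Censoring plays no role until Section~\ref{sec:est}. A \emph{population} is a distribution of $(Z_i,T_i)$ for which
\[
\kappa=\prob[T_i<T_j]>0,
\]
where $i\ne j$. Note that $\kappa\le1/2$.

A model $S$ assigns to individual $i$ a distribution $\hat p_i$ on $\cT$, which depends on $Z_i$ and has survival curve $S(t;Z_i)$. The true model $S^*$ assigns $p_i$, the conditional distribution of $T_i$ given $Z_i$. All distributions on $\cT$ are allowed, including those with atoms. Models and comparison rules are assumed measurable.

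\subsection{Existing Discrimination Measures}

\begin{definition}[Concordance Index]\label{def:index}
For each pair $s<t$ in $\cT$, let $q_{st}$ be a \emph{risk score}, that is, a map from distributions on $\cT$ to a totally ordered set. The scores do not depend on the population. Let $\sigma_{st}(p,p')$ be $1$, $0$ or $-1$ according as $q_{st}(p)$ is greater than, equal to or less than $q_{st}(p')$. The concordance index of a model is
\[
\Cq(S)=\ee\Big[\tfrac12\big(1+\sigma_{T_iT_j}(\hat p_i,\hat p_j)\big)\,\Big|\,T_i<T_j\Big].
\]
The index is called
\begin{enumerate}
\item[(i)] \emph{proper} if $\Cq(S)\le\Cq(S^*)$ for every population and every model;
\item[(ii)] \emph{oriented} if there are $p,p'$ with $\sigma_{st}(p,p')=1$ for all $s<t$;
\item[(iii)] a \emph{first-event index} if $q_{st}$ does not depend on $t$.
\end{enumerate}
\end{definition}

The population value of Uno's C-index corresponds to a single score $q_{st}=q$, such as a $t_0$-year risk or minus the mean event time. Time-dependent Uno's C-index \cite{faruk} corresponds to $q_{st}(p)=p((0,s])$. The index of \cite{gandy} uses the hazard of $p$ at $s$. All three are oriented first-event indices. We give half credit to tied scores and do not count pairs with equal event times; the cited papers differ in these conventions.

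Averaging over the two orders of $i$ and $j$ gives
\begin{equation}\label{eqn:basic}
\Cq(S)=\frac12+\frac1{4\kappa}\,\ee\iint_{s<t}\sigma_{st}(\hat p_i,\hat p_j)\,\big\{p_i(ds)p_j(dt)-p_j(ds)p_i(dt)\big\}.
\end{equation}
For a set $E$ of pairs $s<t$, write
\[
\omega_E(p,p')=(p\otimes p')(E)-(p'\otimes p)(E).
\]

\subsection{Classification of Proper Concordance Indices}

Two pairs of times belong to the same \emph{class} if their scores rank all distributions in the same way, that is, if their functions $\sigma_{st}$ coincide. We write $\sigma_E$ for the common function on a class $E$. For sets of times, $A<A'$ means that every element of $A$ precedes every element of $A'$.

\begin{definition}[Tile]\label{def:tile}
Let $A_1,\dots,A_4\subset\cT$ satisfy $A_k<A_l$ for $k<l$, with $A_1$ and $A_2$ non-empty. The \emph{tile} with these parts is
\[
E=\bigcup_{k<l,\ (k,l)\ne(1,4)}A_k\times A_l .
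\]
\end{definition}

The parts need not be intervals. Give the times in $A_1,\dots,A_4$ the vectors
\begin{equation}\label{eqn:vectors}
(1,0),\quad(1,1),\quad(0,1),\quad(-1,0),
\end{equation}
respectively, and give all other times the zero vector. The mean vector under $p$ is
\[
v_E(p)=\big(p(A_1)+p(A_2)-p(A_4),\ p(A_2)+p(A_3)\big),
\]
and bilinearity gives $\omega_E(p,p')=\det\big(v_E(p),v_E(p')\big)$. Hence, whenever the denominators are positive, $\omega_E(p,p')$ has the sign of $r_E(p)-r_E(p')$, where
\begin{equation}\label{eqn:ratio}
r_E(p)=\frac{p(A_1)+p(A_2)-p(A_4)}{p(A_2)+p(A_3)}.
\end{equation}
The simplest tile is a rectangle $A_1\times A_2$. Its ratio ranks individuals by the probability of failing in $A_1$, given failure in $A_1\cup A_2$.

\begin{theorem}[Classification of Proper Concordance Indices]\label{theo:class}
Let $\Cq$ be an oriented concordance index.
\begin{enumerate}
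\item[(a)] Assume that time is discrete or, more generally, that there are countably many classes and all are Borel sets. Then $\Cq$ is proper if and only if every class $E$ is a tile and
\begin{equation}\label{eqn:star}
\omega_E(p,p')>0\quad\Longrightarrow\quad\sigma_E(p,p')=1
\end{equation}
for all distributions $p,p'$.
\item[(b)] Without that assumption, properness still implies that every class is a tile and that \eqref{eqn:star} holds for finitely supported $p,p'$.
\end{enumerate}
\end{theorem}

Condition \eqref{eqn:star} says that each tile is ranked by its ratio \eqref{eqn:ratio}. Ties may be broken, provided that this is done in the same way throughout the tile.

Sufficiency is immediate. Take any countable partition of the pairs into Borel tiles, each with one ranking that satisfies \eqref{eqn:star}. Such a ranking always exists: use minus the angle of $v_E(p)$, with any fixed value when $v_E(p)=0$. By \eqref{eqn:basic}, the \emph{regret} of a model is
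\begin{equation}\label{eqn:regret}
\Cq(S^*)-\Cq(S)=\frac1{4\kappa}\,\ee\sum_E\Big\{|\omega_E(p_i,p_j)|-\sigma_E(\hat p_i,\hat p_j)\,\omega_E(p_i,p_j)\Big\}\ge0.
\end{equation}
Necessity is proved in Appendices~\ref{app:tile}--\ref{app:class}. In the next statement, \emph{row} $s$ is the set $\{(s,t):t>s\}$.

\begin{corollary}[Consequences in Discrete Time]\label{cor}
Let $\Cq$ be oriented and proper, with $m=\Tmax\ge2$ periods.
\begin{enumerate}
\item[(i)] $\Cq$ equals Uno's concordance probability for every PH model whose baseline distribution gives positive mass to every period.
\item[(ii)] $\Cq$ uses at least $\lfloor m/2\rfloor$ different rankings, and this bound is attained. In particular, no single non-constant risk score gives a proper index when $m\ge4$.
\item[(iii)] If $\Cq$ is a first-event index, each class is either one row $s$, ranked by the hazard at $s$, or two rows $s,s+1$, ranked by $\{S(s-1)-S(s+1)\}/S(s)$, up to the breaking of ties.
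\end{enumerate}
\end{corollary}

\begin{remark}
Part (iii) recovers the fact that Antolini's ranking is not proper for $m\ge3$. The two-row alternative does not contradict \cite{gandy}. There the true model competes against arbitrary time-dependent scores, whereas here it competes against other models evaluated by the same index.
\end{remark}

\subsection{The Bisection C-index}\label{sec:bis}

Split $(0,\Tmax]$ into a left half $L$ and a right half $R$, both open on the left and closed on the right. This is the split of level $1$. Splitting each half in the same way gives the splits of level $2$, and so on. Every pair $s<t$ lies in $L\times R$ for exactly one split $(L,R)$. For this pair we use the score
\begin{equation}\label{eqn:bis}
q_{st}(p)=\frac{p(L)}{p(L)+p(R)}=\frac{S(a)-S\big((a+b)/2\big)}{S(a)-S(b)},\qquad L\cup R=(a,b],
\end{equation}
where $S$ is the survival curve of $p$ and $0/0=1/2$. When two scores are equal, the distribution with the smaller mean is ranked as the riskier. We call the resulting measure the \emph{bisection C-index} and denote it by $\Cb$.

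By \eqref{eqn:regret}, $\Cb$ is proper in both discrete and continuous time. It also equals Uno's concordance probability for every PH model $S_0^{\lambda}$ with a non-degenerate baseline, whether or not the model is correct. Indeed, if the baseline gives positive mass to both $L$ and $R$, then \eqref{eqn:bis} is strictly increasing in $\lambda$, because exponential distributions have a monotone likelihood ratio. Otherwise \eqref{eqn:bis} does not depend on $\lambda$, and the means restore the PH order.

\subsection{Relationship between Curve Accuracy and Concordance}

We measure the error of the predicted curves by
\[
\delta(S)=\ee\sup_t\big|S(t;Z_i)-S^*(t;Z_i)\big|.
\]
Let $\kappa_J$ be the probability that $T_i<T_j$ and that no split of level at most $J$ separates the two times.

\begin{theorem}[Sensitivity of Proper Concordance Indices]\label{theo:sens}
\leavevmode
\begin{enumerate}
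\item[(a)] For every population, every model and every integer $J\ge1$,
\[
\Cb(S^*)-\Cb(S)\le\frac{2J\,\delta(S)+\kappa_J}{\kappa}.
\]
\item[(b)] Let $\Cq$ be any oriented proper index, and fix $m\ge3$ points of $\cT$. There are a population supported on these points with $\kappa\ge1/4$, and a model with $\delta(S)=1/(2m)$, such that
\[
\Cq(S^*)-\Cq(S)\ge\frac{\log_3m}{6}\,\delta(S).
\]
If $\Cq$ is a first-event index, they can be chosen so that
\[
\Cq(S^*)-\Cq(S)\ge\frac{m-1}{12}\,\delta(S)\ge\frac1{36}.
\]
\end{enumerate}
\end{theorem}

In discrete time with $m\ge3$ periods, $\kappa_J=0$ for $J=\lceil\log_2m\rceil$. Let $\Lambda(q)$ be the supremum of the regret divided by $\delta(S)$, over populations with $\kappa\ge1/4$ and models with $\delta(S)>0$. With infima over oriented proper indices, Theorem~\ref{theo:sens} gives
\[
\frac{\log_3m}{6}\le\inf_q\Lambda(q)\le\Lambda(\mathrm{bis})\le8\lceil\log_2m\rceil,
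\qquad
\inf_{q\text{ first-event}}\Lambda(q)\ge\frac{m-1}{12}.
\]

\begin{remark}
In continuous time, suppose that $T_i$ has a marginal density bounded by $M/\Tmax$ on $(0,\Tmax)$, possibly with an atom at $\Tmax$. Then $\kappa_J\le M2^{-J}$, so the regret of $\Cb$ is $O(\delta\log(1/\delta))$ as $\delta=\delta(S)\to0$. The predicted curves may be step functions. We do not claim that this rate is optimal among populations with bounded densities, since the populations in part (b) are discrete.
\end{remark}

\subsection{Estimation from Censored Data}\label{sec:est}

The split used for a pair depends on the later event time, which may be censored. We therefore replace the indicator of $T_j\in R$ by an unbiased substitute. Let $\mathcal G_\epsilon$ be the set of non-increasing right-continuous functions from $[0,\Tmax)$ to $[\epsilon,1]$. For $g\in\mathcal G_\epsilon$, put
\[
U_j^g(t)=\frac{\indd{X_j>t}}{g(t)}\quad(t<\Tmax),\qquad U_j^g(\Tmax)=0,\qquad U_j^g\big((a,b]\big)=U_j^g(a)-U_j^g(b).
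\]
Let $c_{ij}(L,R)$ be $1$, $1/2$ or $0$ according as the rule of Section~\ref{sec:bis} for the split $(L,R)$ ranks $\hat p_i$ above, equal to or below $\hat p_j$. Define
\[
\phi_{ij}^g=\frac{\indd{T_i<D_i}}{g(T_i)}\sum_{(L,R):\,T_i\in L}c_{ij}(L,R)\,U_j^g(R),
\qquad
\psi_{ij}^g=\frac{\indd{T_i<D_i}\indd{T_i<X_j}}{g^2(T_i)},
\]
with both equal to zero if $T_i=\Tmax$. For a test sample of size $n$ and an estimator $\widehat G_n$ of $G$, we set
\begin{equation}\label{eqn:est}
\widehat{\mathrm C}^{\mathrm{bis}}_n=\sum_{i\ne j}\phi_{ij}^{\widehat G_n}\Big/\sum_{i\ne j}\psi_{ij}^{\widehat G_n}.
\end{equation}
When $\widehat G_n$ is a step function, such as the Kaplan--Meier estimator, only finitely many terms are non-zero.

\begin{theorem}[Convergence of the Bisection C-index]\label{theo:conv}
Fix a model $S$ and assume (R1--R2). Suppose that $G,\widehat G_n\in\mathcal G_\epsilon$ for some $\epsilon>0$ and that $\sup_{t<\Tmax}|\widehat G_n(t)-G(t)|\to0$ almost surely. Then $\widehat{\mathrm C}^{\mathrm{bis}}_n\to\Cb(S)$ almost surely.
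\end{theorem}

\begin{remark}
For a PH model, $c_{ij}$ does not depend on the split. The inner sum then telescopes to $c_{ij}U_j^g(T_i)$, and \eqref{eqn:est} is exactly Uno's estimator with half credit for ties. For other models the estimate can leave $[0,1]$ in small samples, because $U_j^g(R)$ can be negative.
\end{remark}

\begin{remark}
Suppose that \eqref{eqn:est} is used to choose among finitely many fixed models. Under the assumptions of Theorem~\ref{theo:conv}, the chosen model almost surely maximises $\Cb$ among the candidates for all large $n$. Its regret then obeys Theorem~\ref{theo:sens}(a) with the smallest $\delta(S)$ of any candidate.
\end{remark}

\section{Examples}\label{sec3}

Both examples have two equally likely groups with event time distributions $p$ and $p'$. By \eqref{eqn:basic}, each index equals $1/2+\sum_E\sigma_E\,\omega_E(p,p')/(8\kappa)$.

\subsection{Example 1: Crossing Survival Curves}

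Take four periods, $p=(0.4,0.1,0.1,0.4)$ and $p'=(0.1,0.3,0.3,0.3)$, so that $8\kappa=2.94$. The three rows have $\omega_E=0.30,-0.09,-0.09$. The bisection tiles $\{1,2\}\times\{3,4\}$, $\{1\}\times\{2\}$ and $\{3\}\times\{4\}$ have $\omega_E=0.10,0.11,-0.09$. A rival model predicts $p$ correctly but replaces $p'$ by $(0.1,0.5,0.1,0.3)$, so its curves cross one period too early.

\begin{center}
\begin{tabular}{lcc}
\toprule
Index & True model & Rival model\\
\midrule
Time-dependent Uno & 0.602 & 0.663\\
Hazard ranking & 0.663 & 0.663\\
Bisection & 0.602 & 0.534\\
\bottomrule
\end{tabular}
\end{center}

With enough test data, time-dependent Uno's C-index selects the rival and the bisection C-index selects the true model.

\subsection{Example 2: Nearly Identical Survival Curves}

Take $m=2^J$ periods. Let $p$ be uniform on the odd periods and $p'$ uniform on the even ones. A model that exchanges the two groups has $\delta(S)=2/m$. For the rows, $\sum_E|\omega_E|=1$. Hazard ranking therefore gives the true model more than $3/4$ and the exchanged model less than $1/4$, however large $m$ is. For the bisection tiles, $\sum_E|\omega_E|=2/m$, and the two values are $1/2\pm1/(2m-2)$.

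\section{Discussion}\label{sec4}

In discrete time, choosing an oriented proper concordance index amounts to choosing a partition of the pairs of periods into tiles. The partition then dictates the rankings, apart from ties. Hazard ranking corresponds to the partition into rows, and Corollary~\ref{cor} shows that there is little other choice as long as only the earlier event time is used.

Using the later time as well reduces the worst-case sensitivity from linear to logarithmic in the number of periods. Censoring weights make this possible, so they have a use beyond the bias correction studied in \cite{uno,faruk}. Hazard ranking remains appropriate when instantaneous risk is the object of interest. The bisection C-index is intended for models whose purpose is to predict survival curves.

Our results have several limits. Properness is a population property and, like any statement about rankings, does not imply calibration. The classification concerns scores fixed in advance, with equal weight on all pairs of distinct event times. For continuous-time indices with uncountably many classes we have only necessary conditions, and we have not classified the indices that are proper for continuous distributions alone. The bisection C-index depends on the time scale, which should be fixed before models are compared. Finally, its estimator uses weights at later times than Uno's estimator and may have a larger variance under heavy censoring. We have not studied its performance on real data.

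\appendix
\section{Proofs of the Theorems}\label{app}

\subsection{Tiles and Kernels of Rank Two}\label{app:tile}

For a set $E$ of pairs $s<t$, define its \emph{kernel} by $\chi(s,t)=1$ if $(s,t)\in E$, $\chi(s,t)=-1$ if $(t,s)\in E$, and $\chi(s,t)=0$ otherwise. On a finite time set, this is the matrix of the bilinear form $\omega_E$.

\begin{lemma}[Kernels of Rank Two]\label{lem:tile}
If $E$ is non-empty and its kernel has rank at most two on every finite set of times, then $E$ is a tile.
\end{lemma}

\begin{proof}
Fix $(s_0,t_0)\in E$ and put $v_s=(\chi(s,t_0),\chi(s_0,s))$. A skew-symmetric matrix of rank two is the matrix of pairwise determinants of a family of plane vectors. Apply this on $\{s_0,t_0,s,t\}$ and take the vectors at $s_0,t_0$ as a basis. We obtain $\chi(s,t)=\det(v_s,v_t)$ for all $s,t$.

The vectors $v_s$ take finitely many values. Choose one representative time for each non-zero value, and let $w$ be the value of the earliest representative. Then $\det(w,w')\in\{0,1\}$ for every value $w'$. After a linear map of determinant one, $w=(1,0)$ and every value has the form $(x,0)$ or $(x,1)$. The second form occurs because $E$ is non-empty.

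All determinants lie in $\{0,\pm1\}$. Hence the non-zero values of the first form are $(\pm1,0)$. For the same reason there are at most two values of the second form, and if there are two, their first coordinates differ by one. A shear makes the largest of these coordinates equal to $1$. All non-zero values are now among \eqref{eqn:vectors}, and the first two occur. Let $A_1,\dots,A_4$ be the corresponding sets of times. Since $\chi(s,t)=1$ implies $s<t$, these sets are ordered as required, with $A_1<A_4$ following through $A_2$. The pairs with determinant one are exactly those of Definition~\ref{def:tile}.
\end{proof}

\subsection{Classification on a Finite Set of Times}\label{app:finite}

\begin{lemma}[Finite Sets of Times]\label{lem:finite}
Let $\Cq$ be oriented and proper, and let $I\subset\cT$ be finite. Every non-empty restriction of a class to pairs from $I$ is a tile, and \eqref{eqn:star} holds for $p,p'$ supported on $I$.
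\end{lemma}

\begin{proof}
Identify $I$ with $\{1,\dots,m\}$, where we may assume $m\ge2$, and call its pairs $e=(s,t)$ \emph{edges}. Let $\Delta$ be the simplex of distributions on $I$, with interior $\Delta^\circ$ and vertices $\mathbf e_s$. Let $H=\{h\in\mathbb R^m:\sum_th_t=0\}$. For $p,h\in\mathbb R^m$ put $\omega_{st}(p,h)=p_sh_t-p_th_s$, so that $\omega_E=\sum_{e\in E}\omega_e$.

Let $\Sigma$ be the finite set of sign patterns $(\sigma_e(\hat p,\hat p'))_e$, where $\hat p,\hat p'$ range over all distributions on $\cT$. We have $\Sigma=-\Sigma$, and orientation gives $\mathbf 1=(1,\dots,1)\in\Sigma$. Two edges belong to the same class, written $e\approx e'$, exactly when $\sigma_e=\sigma_{e'}$ for all $\sigma\in\Sigma$. Define
\[
\omega_\sigma=\sum_e\sigma_e\omega_e,\qquad V(p,h)=\max_{\sigma\in\Sigma}\omega_\sigma(p,h).
\]
Apply properness and \eqref{eqn:basic} to a population of two equally likely groups. This gives
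\begin{equation}\label{eqn:P}
\sigma(p,p')\text{ attains the maximum }V(p,p')\text{ for all }p,p'\in\Delta.
\end{equation}
(The case $p=p'$, which includes $\kappa=0$, is trivial.)

For $p\in\Delta^\circ$, define $h^p\in H$ by $h^p_t=p_t(t-\sum_uup_u)$. Then
\begin{equation}\label{eqn:pos}
\omega_{st}(p,h^p)=p_sp_t(t-s)>0\quad\text{for all }s<t.
\end{equation}
In particular, $\omega_E(p,\cdot)$ is non-zero on $H$ for every non-empty set $E$ of edges.

\medskip\noindent\emph{Step 1: a partition at each generic point.}
Call $p\in\Delta^\circ$ \emph{generic} if the linear forms $\omega_\sigma(p,\cdot)$, $\sigma\in\Sigma$, are distinct. This excludes the null spaces of finitely many non-zero matrices, so generic points form a dense open set. Since $\omega_\sigma(p,p)=0$, the forms are then also distinct on $H$.

Fix a generic $p$. Call $h\in H$ \emph{regular} if $V(p,h)$ has a unique maximiser, denoted by $\rho(h)$. Regular vectors form a dense open cone, on which $\rho$ is odd, locally constant and invariant under positive scaling. By \eqref{eqn:pos}, $\rho(h^p)=\mathbf 1$.

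Let $h$, $h'$ and $h+h'$ be regular, and put $p'=p+\eta h$ and $p''=p'+\eta h'$. Then $\omega_\sigma(p',p'')=\eta\,\omega_\sigma(p',h')$, and a unique maximiser persists under a small change of the first argument. For small $\eta>0$, \eqref{eqn:P} therefore gives
\[
\sigma(p,p')=\rho(h),\qquad\sigma(p',p'')=\rho(h'),\qquad\sigma(p,p'')=\rho(h+h').
\]
The ranking by $q_e$ is transitive, so
\begin{equation}\label{eqn:add}
\rho_e(h)=\rho_e(h')\quad\Longrightarrow\quad\rho_e(h+h')=\rho_e(h).
\end{equation}

If $\rho_e$ vanished at a regular vector, it would vanish on an open set $O$ and on $-O$. By \eqref{eqn:add} it would vanish at all regular vectors of $O-O$, a neighbourhood of the origin. This contradicts $\rho(h^p)=\mathbf 1$, so $\rho_e$ takes only the values $\pm1$.

Let $K_e$ be the closure of $\{\rho_e=1\}$. By \eqref{eqn:add} and the density of regular vectors, it is a convex cone. It misses the non-empty open set $\{\rho_e=-1\}$, so it lies in a closed half-space of $H$. Since $K_e\cup(-K_e)=H$, it equals that half-space.

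Partition the edges into \emph{cells} according to $K_e$, and call this partition $\cP(p)$. Different cells have different boundary hyperplanes, because $h^p$ is interior to every $K_e$. Take a cell $E$ and a point $h_0$ on its hyperplane and on no other. Take regular $h,h'$ close to $h_0$, with $h$ inside the half-space of $E$ and $h'$ outside it. The patterns $\rho(h)$ and $\rho(h')$ differ exactly on $E$, so their optimality gives
\[
\omega_E(p,h)>0>\omega_E(p,h').
\]
Hence $\omega_E(p,h_0)=0$. Such points $h_0$ are dense in the hyperplane, so the half-space of $E$ is $\{\omega_E(p,\cdot)\ge0\}$. It follows that
\begin{equation}\label{eqn:zon}
V(p,h)=\sum_{E\in\cP(p)}|\omega_E(p,h)|
\end{equation}
for regular $h$. The identity extends to all $h\in\mathbb R^m$, since both sides are continuous and unchanged by adding a multiple of $p$ to $h$.

The partition $\cP(p)$ is determined by the set of values of $\rho$. Each of these values remains a value at all nearby points. Every non-empty open set of generic points contains a point at which the number of values is largest, and $\cP(\cdot)$ is constant near that point. Thus $\cP(\cdot)$ is locally constant on a dense open set.

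In Steps 2--5 we fix an open ball $B\subset\Delta^\circ$ of generic points with a constant partition $\cP$, and a cell $E\in\cP$. We show that $E$ is a tile and a class.

\medskip\noindent\emph{Step 2: the cell is a tile.}
We first claim that
\begin{equation}\label{eqn:half}
\sigma_e(p,p')=\sgn\omega_E(p,p')\quad\text{for }e\in E,\ p\in B,\ p'\in\Delta^\circ\text{ with }\omega_E(p,p')\ne0.
\end{equation}
Suppose first that $\omega_F(p,p')\ne0$ for all $F\in\cP$. Near $p'$, the function $V(p,\cdot)$ then equals $\omega_{\sigma^*}(p,\cdot)$, where $\sigma^*\in\Sigma$ has the value $\sgn\omega_F(p,p')$ on each cell $F$. The linear form of any maximiser at $p'$ lies below this function and touches it at $p'$, so it equals $\omega_{\sigma^*}(p,\cdot)$. Genericity gives $\sigma(p,p')=\sigma^*$.

In general, suppose that $\omega_E(p,p')>0$. By \eqref{eqn:pos}, the forms $\omega_F(p,\cdot)$ and $\omega_F(\cdot,p')$ vanish on nowhere dense subsets of $\Delta$. Choose $\tilde p\in B$ near $p$ and outside these subsets, with $\omega_E(p,\tilde p)>0$ and $\omega_E(\tilde p,p')>0$. The first case gives $q_e(p)>q_e(\tilde p)>q_e(p')$. The negative sign is treated in the same way, which proves \eqref{eqn:half}.

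Now let $p,\tilde p\in B$ satisfy $\omega_E(p,\tilde p)=0$. The forms $\omega_E(p,\cdot)$ and $\omega_E(\tilde p,\cdot)$ both vanish at $p$. If they were not proportional, they would have the signs $(+,-)$ at some $p'\in\Delta^\circ$ near $p$, and the signs $(-,+)$ at another such point $p''$. By \eqref{eqn:half},
\[
q_e(p)>q_e(p')>q_e(\tilde p)>q_e(p'')>q_e(p),
\]
which is impossible. So the forms are proportional.

For fixed $p$, these points $\tilde p$ span the $(m-1)$-dimensional null space of $\omega_E(p,\cdot)$. The linear map $x\mapsto\omega_E(x,\cdot)$ sends this space into a line, so its rank is at most two. By Lemma~\ref{lem:tile}, $E$ is a tile.

\medskip\noindent\emph{Step 3: passing to the boundary of the simplex.}
Let $A_1,\dots,A_4$ be the parts of $E$. When $p(A_2\cup A_3)>0$, let $\theta(p)\in(0,\pi)$ be the angle of $v_E(p)$. This function is continuous, and $\omega_E(p,p')$ has the sign of $\theta(p')-\theta(p)$. By \eqref{eqn:pos}, $\Theta=\theta(B)$ is an open interval.

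Let $p,p'\in\Delta^\circ$ have angles in $\Theta$, with $\theta(p)<\theta(p')$. Some point of $B$ has an angle strictly between the two. Comparing $p$ and $p'$ with it through \eqref{eqn:half} gives $\sigma_e(p,p')=1$ for all $e\in E$. Consequently, at every generic $p$ with $\theta(p)\in\Theta$, all edges of $E$ have the same half-space and lie in one cell of $\cP(p)$.

Call a partition \emph{admissible} at $p\in\Delta$ if \eqref{eqn:zon} holds with it for all $h$. There are finitely many partitions, so we may take limits along sequences of generic points. Every $p\in\Delta$ thus has an admissible partition. If $\theta(p)$ is defined and lies in $\Theta$, some admissible partition has $E$ inside one cell.

\medskip\noindent\emph{Step 4: three times.}
Let two edges $e,e'$ have one common endpoint. Rename their three times $1<2<3$, and let $\Delta_3^\circ$ be the open face of $\Delta$ on these times. Suppose that, at each point of a non-empty open set $O\subset\Delta_3^\circ$, some admissible partition has $e,e'$ in one cell. We claim that $e\approx e'$.

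Take $p$ and $h$ supported on the three times. Only the edges $12$, $13$ and $23$ then contribute to $V$, and we restrict patterns and partitions to these edges. We use the following observation.

\begin{quote}
$(*)$ If two edges $f,f'$ share a cell of an admissible partition at \emph{every} $p\in\Delta_3^\circ$, then $f\approx f'$.
\end{quote}

To see this, let $p$ tend to $\mathbf e_s$, where $s$ is their common endpoint. In the limit, the form of the third edge vanishes and $V(\mathbf e_s,h)=|\omega_f(\mathbf e_s,h)+\omega_{f'}(\mathbf e_s,h)|$. Choose $h$ so that these two terms are $1$ and $-1$. Then $\sigma_f-\sigma_{f'}\le0$ on $\Sigma$, and $\Sigma=-\Sigma$ gives $(*)$.

For $p\in\Delta_3^\circ$, the vector $h=(0,2p_2,p_3)$ gives $(\omega_{12},\omega_{13},\omega_{23})$ the signs $(+,+,-)$. By the definition of $V$, the equality $V(p,h)=|\omega_{12}|+|\omega_{13}|+|\omega_{23}|$ holds exactly when $\Sigma$ contains the pattern $(1,1,-1)$. By \eqref{eqn:zon}, it holds exactly when $\{23\}$ is a cell. So whether $\{23\}$ is a cell depends neither on $p$ nor on the admissible partition. The vector $h=(p_1,0,2p_3)$ gives the signs $(-,+,+)$ and shows the same for $\{12\}$.

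If at least one of $\{12\}$ and $\{23\}$ is a cell, these two facts determine the partition of the three edges. It is then the same throughout $\Delta_3^\circ$, and $(*)$ gives $e\approx e'$.

If neither is a cell, then $12$ and $23$ always share a cell, so $12\approx23$ by $(*)$. It remains to treat the case where $e$ or $e'$ is $13$. All three edges then form one cell at each $p\in O$. For $h=(1,-1,1)$ we have
\[
(\omega_{12},\omega_{13},\omega_{23})=(-p_1-p_2,\ p_1-p_3,\ p_2+p_3),
\]
which sums to zero. Hence $V(p,h)=0$. Since $\Sigma=-\Sigma$, every $\sigma\in\Sigma$ satisfies
\[
0=\omega_\sigma(p,h)=(\sigma_{13}-\sigma_{12})(p_1-p_3).
\]
Choosing $p\in O$ with $p_1\ne p_3$ gives $13\approx12$, and the claim follows.

\medskip\noindent\emph{Step 5: the cell is a class.}
Fix $\theta_0\in\Theta$ different from the angles of the vectors \eqref{eqn:vectors}. It is the angle of a positive combination of the vectors of the non-empty parts, so there are non-empty parts with angles on both sides of $\theta_0$. Call an edge $(s,t)\in E$ \emph{active} if $\theta_0$ lies between the angles of the parts containing $s$ and $t$.

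For an active edge, some point between $\mathbf e_s$ and $\mathbf e_t$ has angle $\theta_0$. Every open face on three times that include $s$ and $t$ therefore contains a non-empty open set with angles in $\Theta$. By Steps 3 and 4, an active edge is equivalent to every edge of $E$ with which it shares an endpoint.

Let $A$ and $A'$ be the non-empty parts whose angles are nearest to $\theta_0$ from below and from above. Since $A_2$ is non-empty, $(A,A')\ne(A_1,A_4)$. All edges of $A\times A'$ thus lie in $E$ and are active. They are equivalent to each other and to every edge of $E$ with an endpoint in $A\cup A'$.

Any other edge of $E$ arises in one of two ways. If $(A,A')=(A_1,A_2)$, it lies in $A_3\times A_4$ and meets an active edge of $A_1\times A_3$. If $(A,A')=(A_3,A_4)$, it lies in $A_1\times A_2$ and meets an active edge of $A_2\times A_4$. In both cases that active edge has an endpoint in $A\cup A'$. Hence all edges of $E$ are equivalent. Conversely, equivalent edges have the same half-space $K_e$, so $E$ is a class.

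\medskip\noindent\emph{Conclusion.}
On a dense set of points $p$, the partition $\cP(p)$ is the partition into classes, and each class is a tile. By continuity, \eqref{eqn:zon} holds with this one partition for every $p\in\Delta$. The pattern $\sigma(p,p')$ is constant on classes, so \eqref{eqn:P} becomes
\[
\sum_E\sigma_E(p,p')\,\omega_E(p,p')=\sum_E|\omega_E(p,p')|.
\]
This implies \eqref{eqn:star}.
\end{proof}

\subsection{Classification of Proper Concordance Indices}\label{app:class}

\begin{proof}[Proof of Theorem~\ref{theo:class}]
Let $\Cq$ be proper. By Lemma~\ref{lem:finite}, the kernel of a class has rank at most two on every finite set. The class is a tile by Lemma~\ref{lem:tile}. Lemma~\ref{lem:finite} also gives \eqref{eqn:star} for finitely supported distributions. This proves (b).

For (a), sufficiency is \eqref{eqn:regret}. For necessity, list the classes as $E_1,E_2,\dots$. Their parts are Borel, being finite Boolean combinations of sections of Borel sets. Fix $p,p'$ and $k$. Choose finitely supported $\hat p,\hat p'$ that agree with $p,p'$ on the finite algebra generated by the parts of $E_1,\dots,E_k$. Then $\omega_{E_l}(\hat p,\hat p')=\omega_{E_l}(p,p')$ for $l\le k$. Properness for two groups, together with (b), gives
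\[
\sum_l\sigma_{E_l}(p,p')\,\omega_{E_l}(p,p')\ge\sum_{l\le k}|\omega_{E_l}(p,p')|-\sum_{l>k}|\omega_{E_l}(p,p')|.
\]
Since $\sum_l|\omega_{E_l}(p,p')|\le1$, letting $k$ increase yields \eqref{eqn:star}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) The distribution with survival curve $S_0^\lambda$ is obtained by grouping an exponential variable of rate $\lambda$ into fixed intervals of positive length. If $p$ has a larger rate than $p'$, the monotone likelihood ratio gives $\omega_{st}(p,p')>0$ for all $s<t$. By \eqref{eqn:star}, every score ranks $p$ above $p'$.

(ii) The kernels of the classes add up to the matrix $(\sgn(t-s))_{s,t}$. Subtracting consecutive rows shows that a null vector $x$ of this matrix satisfies $x_s+x_{s+1}=0$ for all $s<m$. Its rank is therefore at least $m-1$. Each tile has rank two, so there are at least $\lceil(m-1)/2\rceil=\lfloor m/2\rfloor$ classes. Grouping consecutive rows in twos, as in (iii), attains this number.

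(iii) Each class is a union of rows. Every $s\in A_1$ begins an edge of the class, so $(s,t)$ belongs to the class for all $t>s$. Hence $A_1$ is a single time $s$, $A_4$ is empty and $A_2\cup A_3=\{t:t>s\}$. If $A_3$ is empty, the class is row $s$, and $r_E=S(s-1)/S(s)$ increases with the hazard. Otherwise every element of $A_2$ also begins an edge, which forces $A_2=\{s+1\}$. Formula \eqref{eqn:ratio} then gives the stated score.
\end{proof}

\subsection{Sensitivity of Proper Concordance Indices}

\begin{proof}[Proof of Theorem~\ref{theo:sens}]
(a) Let $\delta_i=\sup_t|S(t;Z_i)-S^*(t;Z_i)|$. For a split $(L,R)$, write $\omega=\omega_{L\times R}(p_i,p_j)$. Let $\hat\omega$ and $\hat\sigma$ be the form and the sign computed from $\hat p_i,\hat p_j$. Since $\hat\sigma\hat\omega=|\hat\omega|$, we have $|\omega|-\hat\sigma\omega\le2|\omega-\hat\omega|$.

The predicted and true probabilities of an interval differ by at most $2\delta_i$ for individual $i$. Therefore
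\[
|\omega-\hat\omega|\le2\delta_i\,p_j(L\cup R)+2\delta_j\,\hat p_i(L\cup R).
\]
The intervals $L\cup R$ of one level are disjoint. Each level thus contributes at most $8\delta(S)$ to the expectation in \eqref{eqn:regret}.

For the levels beyond $J$, use $|\omega|-\hat\sigma\omega\le2\{p_i(L)p_j(R)+p_j(L)p_i(R)\}$. Together they contribute at most $4\kappa_J$. Dividing by $4\kappa$ proves (a).

\medskip
(b) Identify the chosen points with $\{1,\dots,m\}$. By Lemma~\ref{lem:finite}, the classes partition the edges into tiles. Let $d(s)$ be the number of tiles that have $s$ in one of their parts.

Following \cite{hansel,katona}, choose one of the three sets $A_1\cup A_4$, $A_2$, $A_3$ for each tile, independently and uniformly. Retain $s$ if it belongs to the chosen set in each of its $d(s)$ tiles. Two times cannot both be retained, because they lie in different sets of the tile that contains their edge. Thus $\sum_s3^{-d(s)}\le1$, and some $s$ has $d(s)\ge\log_3m$.

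For a first-event index, the proof of Corollary~\ref{cor}(iii) shows that each tile consists of at most two rows. Every row contains an edge ending at $m$, so $d(m)\ge(m-1)/2$. It therefore suffices, for a given $s$, to construct a model with regret at least $d(s)\delta(S)/6$.

Let $\xi_1,\dots,\xi_{m-1}$ be independent random signs, let $\xi_0=\xi_m=0$, and put $h_t=\xi_{t-1}-\xi_t$. If a tile $E$ with kernel $\chi$ has $s$ in one of its parts, then
\[
\omega_E(\mathbf e_s,h)=\sum_t\chi(s,t)h_t=\sum_{k=1}^{m-1}\xi_k\big\{\chi(s,k+1)-\chi(s,k)\big\}.
\]
The function $\chi(s,\cdot)$ vanishes at $s$ but not everywhere, so one of the coefficients is a non-zero integer. Conditioning on the other signs gives $\ee|\omega_E(\mathbf e_s,h)|\ge1$. We can therefore fix the signs so that the seminorm $N(p)=\sum_E|\omega_E(p,h)|$ satisfies $N(\mathbf e_s)\ge d(s)$.

Let $u$ be the uniform distribution and $\bar u=(u+\mathbf e_s)/2$. Since $\mathbf e_s=2\bar u-u$, some $p\in\{u,\bar u\}$ has $N(p)\ge d(s)/3$. Take two equally likely groups with distributions $p\pm\eta h$, where $\eta=1/(4m)$. These are valid distributions because $p_t\ge1/(2m)$, $|h_t|\le2$ and $\sum_th_t=0$. The marginal distribution is $p$, and $\sum_tp_t^2\le1/4+3/(4m)\le1/2$, so $\kappa\ge1/4$.

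Let $S$ exchange the distributions of the two groups. Since $\sum_{t>k}h_t=\xi_k$, we have $\delta(S)=2\eta=1/(2m)$. This model reverses every comparison between the groups, and $\omega_E(p-\eta h,p+\eta h)=2\eta\,\omega_E(p,h)$. By \eqref{eqn:basic} and Lemma~\ref{lem:finite},
\[
\Cq(S^*)-\Cq(S)=\frac{2\eta N(p)}{4\kappa}\ge\eta N(p)\ge\frac{d(s)}6\,\delta(S).
\]
Finally, $(m-1)/(24m)\ge1/36$ for $m\ge3$.
\end{proof}

\subsection{Convergence of the Bisection C-index}

We use the strong law for U-statistics \cite[Section 5.4, Theorem A]{serfling}. After symmetrisation, it states that the average of an integrable function of two independent observations, over all pairs $i\ne j$ of an i.i.d.\ sample, converges almost surely to its expectation.

\begin{proof}[Proof of Theorem~\ref{theo:conv}]
The function $U_j^g$ is non-decreasing before $X_j$, where it drops to zero. Its total variation is at most $2/\epsilon$. For $T_i<\Tmax$, the intervals $R$ with $T_i\in L$ partition $(T_i,\Tmax]$. Hence the series defining $\phi_{ij}^g$ converges absolutely, and $|\phi_{ij}^g|\le2/\epsilon^2$.

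Condition on the covariates and event times, with $T_i<\Tmax$. By (R1--R2), the variables $\indd{T_i<D_i}/G(T_i)$ and $U_j^G(R)$ are independent, with means $1$ and $\indd{T_j\in R}$. Thus $\ee\phi_{ij}^G=\kappa\,\Cb(S)$ and $\ee\psi_{ij}^G=\kappa$, and the strong law applies to both averages.

It remains to replace $G$ by $\widehat G_n$. Let $\eta_n=\sup_{t<\Tmax}|\widehat G_n(t)-G(t)|$. The replacement changes any factor $1/\{g(s)g(t)\}$ by at most $2\eta_n/\epsilon^3$, which settles the denominator. In the numerator, $T_i$ lies in at most one left half per level. The terms of level at most $J$ therefore change by at most $4J\eta_n/\epsilon^3$ in total.

For $T_i<\Tmax$, let $b_J$ be the right endpoint of the interval that contains $T_i$ after $J$ halvings. The remaining terms involve disjoint subintervals of $(T_i,b_J]$. Their absolute values add up to at most
\[
\zeta_{ij}^J(g)=\epsilon^{-3}\{g(T_i)-g(b_J)\}+\epsilon^{-2}\indd{T_i<X_j\le b_J},
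\]
where $g(\Tmax)$ is read as a left limit. Put $\zeta_{ij}^J=0$ if $T_i=\Tmax$. We obtain
\[
\big|\phi_{ij}^{\widehat G_n}-\phi_{ij}^G\big|\le(4J+2)\,\eta_n/\epsilon^3+2\zeta_{ij}^J(G).
\]
By the strong law, the upper limit of the average of the left-hand side is almost surely at most $2\ee\zeta_{ij}^J(G)$, for every $J$. As $J\to\infty$ we have $b_J\downarrow T_i$, so this expectation tends to zero by right-continuity and dominated convergence. The averages in the numerator and denominator of \eqref{eqn:est} thus converge almost surely to $\kappa\,\Cb(S)$ and $\kappa>0$.
\end{proof}

\end{document}
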